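# A sharp threshold for the cost of memory in the variable metric method that uses the preceding vectors

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The limited-memory method of Vlček and Lukšan that corrects each pair of difference vectors by the preceding pair is studied for uniformly convex functions with bounded second derivatives and for Wolfe line searches. The method has a correction parameter $\bar\sigma$, a safeguard parameter $\lambda$ and $m$ stored pairs. If $\bar\sigma+\lambda\le1$, the worst-case number of iterations needed to halve the error in the function value is bounded by a polynomial in $m$ and the condition number. If $\bar\sigma+\lambda>1$ and the bound on the condition number is fixed and sufficiently large, this number equals $(\bar\sigma/(1-\lambda))^{2m+o(m)}$.

The lower bound is attained by smooth functions of three variables, from the standard initial matrix, with suitably chosen inexact steps that satisfy the strong Wolfe conditions.

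**Keywords:**
Unconstrained minimization, variable metric methods, limited-memory methods, worst-case complexity, lower bounds, convex interpolation.

## 1 Introduction

In this report we determine how the worst-case speed of a limited-memory (LM) variable metric (VM) method of Vlček and Lukšan [10, Algorithm 4.5] depends on its memory. This method was the fastest in the timing comparison of [10].

The method minimizes $f:\mathcal R^N\to\mathcal R$ by steps $s_k=x_{k+1}-x_k=-t_kH_kg_k$, $t_k>0$, which satisfy the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k. \tag{1.1}$$

Here $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. The strong Wolfe conditions also require $|g_{k+1}^Ts_k|\le\varepsilon_2|g_k^Ts_k|$. We write $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. Where index $k$ is dropped, the subscript $-$ stands for $k-1$.

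With $\bar s=s-\sigma\sqrt{b/b_-}\,s_-$, $\bar y=y-\sigma\sqrt{b/b_-}\,y_-$ and $\bar b=\bar s^Ty$, the $k$-th update is

$$U_k(H)=(1-\sigma^2)(b/\bar b^2)\,\bar s\bar s^T+\bar VH\bar V^T,\qquad \bar V=I-\bar s\bar y^T/\bar b. \tag{1.2}$$

The VM matrices are $H_0=I$ and

$$H_k=U_{k-1}\circ\dots\circ U_i(\gamma_kI),\qquad i=\max(0,k-m),\quad \gamma_k=b_{k-1}/|y_{k-1}|^2. \tag{1.3}$$

Parameters $\bar\sigma,\lambda\in(0,1)$ determine $\sigma_k$ as follows. The first pair has no predecessor, so $\sigma_0=0$. For $k\ge1$ let $q=s_-^Ty/\sqrt{bb_-}$. Let $\nu=\mathrm{sgn}(q)$ if $|s_-^Ty|>20t|s_-^Tg|$, and $\nu=-\mathrm{sgn}(s_-^Tg)$ otherwise. Then

$$\sigma=\nu\bar\sigma\ \text{ if }\ \nu\bar\sigma q\le\lambda,\qquad \sigma=\nu\lambda/|q|\ \text{ otherwise.} \tag{1.4}$$

In [10], $\bar\sigma$ may also be replaced by a smaller value in any iteration. Our upper bound allows this, and our lower bound does not need it.

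**Assumption 1.1.** *Function $f$ is twice continuously differentiable, and the eigenvalues of its Hessian matrices lie in an interval $[\underline G,\overline G]$ with $\underline G>0$ and $\overline G/\underline G\le\kappa$.*

Fix $\bar\sigma,\lambda,\varepsilon_1,\varepsilon_2$ and let $f_*=\min f$. We denote by $K(m,\kappa)$ the least integer $K$ such that any $K$ consecutive iterations at least halve $f_k-f_*$, for every dimension, every function satisfying Assumption 1.1, every starting point and all stepsizes satisfying (1.1). We prove that, for all sufficiently large $\kappa$,

$$\lim_{m\to\infty}K(m,\kappa)^{1/m}=\max(1,\rho)^2,\qquad \rho=\frac{\bar\sigma}{1-\lambda}. \tag{1.5}$$

We also prove that $K$ is polynomially bounded whenever $\rho\le1$, including the boundary case.

The closest earlier result is [10, Theorem 5.4], which establishes global convergence. Its proof gives a dimension-dependent iteration bound containing the factor $C_0^m$, where $C_0=(1+2\sqrt\kappa\,(1+\bar\sigma^2)/(1-\lambda))^2$. The constants in the classical analysis of the LM BFGS method [7] are also exponential in $m$. Relation (1.5) identifies the smallest base that can replace $C_0$.

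Failures of the LM BFGS method are known for nonconvex functions [4], [5] and for nonsmooth functions [1]. The full-memory DFP method can fail for uniformly convex functions [6]. We know of no published lower bound exponential in the memory for a globally convergent LM method at a fixed condition number.

Our use of determinants descends from [8] and [3]. As in [4] and [6], we construct the iterations first and the function afterwards. A bounded path with square-summable steps, along which the data are nearly quadratic, also occurs in [6].

Section 2 collects properties of update (1.2), and Section 3 gives the upper bound. Slow iterations are constructed in Section 4 and fitted by a function in Section 5. The choice of parameters is discussed in Section 6.

## 2 The update in normalized form

We denote

$$u=s/\sqrt b,\quad v=y/\sqrt b,\quad \bar u=u-\sigma u_-,\quad \bar v=v-\sigma v_-,\quad p=v_-^Tu,\quad \omega=1-\sigma q.$$

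Then $u^Tv=1$, $q=v^Tu_-$, $\bar u^Tv=\omega$, $\gamma_k=|v_{k-1}|^{-2}$ and

$$U(H)=\frac{1-\sigma^2}{\omega^2}\bar u\bar u^T+\bar VH\bar V^T,\qquad \bar V=I-\frac{\bar u\bar v^T}{\omega},\qquad \bar V^Tv=\sigma v_-. \tag{2.1}$$

Rule (1.4) guarantees

$$|\sigma|\le\bar\sigma,\qquad \omega\ge1-\lambda. \tag{2.2}$$

The map $U$ is monotone in the semidefinite order $\preceq$, and $U(cH)\preceq c\,U(H)$ for $c\ge1$. In the next lemma, the first inequality and the quasi-Newton condition are essentially contained in [10, Lemma 5.1 and Theorem 3.1].

**Lemma 2.1.** *Let $H$ be symmetric positive definite and let (2.2) hold. Then $U(H)$ is positive definite and*

$$U(H)^{-1}\preceq H^{-1}+\bar v\bar v^T/(1-\sigma^2), \tag{2.3}$$

$$\det U(H)=\left[(\det\bar V)^2+(1-\sigma^2)\,\bar u^TH^{-1}\bar u/\omega^2\right]\det H. \tag{2.4}$$

*If $Hv_-=u_-$, then $U(H)v=u$ and*

$$\sqrt{\det U(H)}\le\left(\rho+\frac{\sqrt{u^TH^{-1}u}}{1-\lambda}\right)\sqrt{\det H}. \tag{2.5}$$

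**Proof.** (i) For any vectors $x,z$ we have $z^Tx=(\bar V^Tz)^Tx+(\bar u^Tz)(\bar v^Tx)/\omega$. The Schwarz inequality gives

$$(z^Tx)^2\le z^TU(H)z\,\left[x^TH^{-1}x+(\bar v^Tx)^2/(1-\sigma^2)\right].$$

The choice $x=z$ proves positive definiteness, and $z=U(H)^{-1}x$ proves (2.3).

(ii) Relation (2.4) follows from $\det(X+zz^T)=\det X+z^T\mathrm{adj}(X)z$ and $\mathrm{adj}(\bar V)\bar u=\bar u$.

(iii) Let $Hv_-=u_-$. Then $U(H)v=\sigma u_-+[1-\sigma^2-\sigma(q-\sigma)]\bar u/\omega=u$. Set $c=u^TH^{-1}u$. We have $p^2\le c\,v_-^THv_-=c$, $\det\bar V=\sigma(p-\sigma)/\omega$ and $\bar u^TH^{-1}\bar u=c-2\sigma p+\sigma^2$. Thus

$$\omega^2\det U(H)/\det H=(p-\sigma)^2+(1-\sigma^2)(c-p^2)\le c-2\sigma p+\sigma^2\le(|\sigma|+\sqrt c)^2,$$

and (2.2) gives (2.5). □

For the BFGS update, a small value of $u^TH^{-1}u$ forces a large reduction of the determinant. For update (1.2), the term $\rho$ remains in (2.5). This term is the source of the threshold.

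## 3 Upper bound

Inequality (2.5) cannot be applied directly to consecutive matrices $H_k$. They have different initial matrices and need not satisfy the quasi-Newton condition. We therefore compare them with an ordered family of matrices that do satisfy it.

**Theorem 3.1.** *There is a constant $C$, depending only on $\bar\sigma,\lambda,\varepsilon_1,\varepsilon_2$, such that for all $m\ge1$ and $\kappa\ge1$*

$$K(m,\kappa)\le C\kappa^4m^7\log^2(2\kappa m)\,\max(1,\rho)^{2m}. \tag{3.1}$$

*The same bound holds if (1.4) is replaced by any rule satisfying (2.2).*

**Proof.** We use only (2.2), so we can scale $f$ to have $\overline G=1$. Since $y_k$ is the product of an averaged Hessian matrix and $s_k$, we then have $1\le|u_k|^2\le\kappa$, $|v_k|\le1$ and $1\le\gamma_k\le\kappa$. Consider $T=nm$ iterations $k^*\le j<k^*+T$, where $k^*\ge1$ and the integer $n\ge3$ is chosen below.

(i) Let $c_0=1+4/(1-\bar\sigma^2)$ and define

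$$S_{k^*}=c_0mI,\qquad S_{i+1}=S_i+v_{i-1}v_{i-1}^T+\bar v_i\bar v_i^T/(1-\sigma_i^2).$$

Each increment has trace at most $c_0$. In the range considered, therefore,

$$I\preceq S_i\preceq2c_0TI,\qquad \det S_{k^*}\le\det S_i\le e^n\det S_{k^*}. \tag{3.2}$$

Let $W_j(H)=u_ju_j^T+(I-u_jv_j^T)H(I-v_ju_j^T)$ be the BFGS update, i.e. (2.1) with $\sigma=0$. It leaves $H$ unchanged if $Hv_j=u_j$. For $j\ge i$ define

$$A_{i,i}=W_{i-1}(S_i^{-1}),\qquad A_{i,j+1}=U_j(A_{i,j}).$$

Lemma 2.1 gives $A_{i,j}v_{j-1}=u_{j-1}$. Two applications of (2.3) give $A_{i,i+1}\succeq S_{i+1}^{-1}$. Applying $W_i$ to both sides, we get $A_{i,i+1}\succeq A_{i+1,i+1}$. Hence $A_{i,j}$ is nonincreasing in $i$. From (2.3), (2.4) and $\|I-uv^T\|\le|u||v|$ we also obtain

$$A_{i,j}\succeq A_{j,j}\succeq\frac{I}{3c_0T},\qquad A_{j,j}\preceq2\kappa I,\qquad \det A_{j,j}=\frac{u_{j-1}^TS_ju_{j-1}}{\det S_j}. \tag{3.3}$$

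(ii) Set $D_{i,j}=\sqrt{\det A_{i,j}}$ and $z_{i,j}=(u_j^TA_{i,j}^{-1}u_j)^{1/2}$. For $j\ge k^*+m$ write $D_j=D_{j-m,j}$ and $z_j=z_{j-m,j}$.

The number $(D_{i,j}z_{i,j})^2/|u_j|^2$ is the determinant of the quadratic form $A_{i,j}$ restricted to $u_j^\perp$. By (i), it follows that $D_{i,j}z_{i,j}\le D_jz_j$ for $j-m\le i\le j$. Moreover, $z_{i,i}\ge1/\sqrt{2\kappa}$ by (3.3).

For $k\ge k^*+2m$ and $i=k-m$, repeated use of (2.5) now yields

$$D_k\le\rho^mD_{i,i}+\frac1{1-\lambda}\sum_{j=i}^{k-1}\rho^{k-1-j}D_{i,j}z_{i,j}\le R\max_{k-m\le j<k}D_jz_j, \tag{3.4}$$

where $R=\big(\sqrt{2\kappa}+m/(1-\lambda)\big)\max(1,\rho)^m$.

(iii) Suppose that $z_j\le1/(eR)$ for all $k^*+m\le j<k^*+T$. Divide these indices into $n-1$ consecutive groups of length $m$. By (3.4), the maximum of $D_j$ decreases at least by the factor $e$ from each group to the next.

Let $D=(\det S_{k^*})^{-1/2}$. Relations (3.2) and (3.3) give $z_{i,j}^2\le3c_0\kappa T$ and $D_{i,i}\le\sqrt{2c_0\kappa T}\,D$. By (2.5), we therefore have $D_j\le(C\kappa T)^mD$ in the first group. In the last group, $D_j\ge D_{j,j}\ge e^{-n/2}D$. Thus

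$$e^{n/2-2}\le(C\kappa nm)^m.$$

This is false for $n=\lceil C'm\log(2\kappa m)\rceil$ with a sufficiently large constant $C'$. For this $n$, some index $j$ satisfies $z_j>1/(eR)$.

(iv) By (3.3), $\gamma_jI\preceq3c_0\kappa TA_{j-m,j-m}$, and hence $H_j\preceq3c_0\kappa TA_{j-m,j}$. By (2.3), $\|H_j^{-1}\|\le1+c_0m$. Since $g_j$ is parallel to $H_j^{-1}u_j$, the index found in (iii) satisfies

$$\frac{(g_j^Ts_j)^2}{|g_j|^2|s_j|^2}\ge\frac{u_j^TH_j^{-1}u_j}{\kappa\|H_j^{-1}\|}\ge\frac1{C\kappa^2mTR^2}.$$

Conditions (1.1) give $f_j-f_{j+1}\ge\varepsilon_1(1-\varepsilon_2)(g_j^Ts_j)^2/|s_j|^2$, and uniform convexity gives $|g_j|^2\ge2(f_j-f_*)/\kappa$. The $T$ iterations therefore multiply the error by at most $1-1/(C\kappa^3mTR^2)$. Hence $K\le C\kappa^3mT^2R^2$, which implies (3.1). □

## 4 Construction of slow iterations

From now on $\rho>1$ and $N=3$. We denote by $x'$ the first two components of $x$. Vectors with zero third component are called horizontal and are identified with elements of $\mathcal R^2$. Every $v_k$ will be horizontal, and every $g_k$ will have third component one.

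The construction uses an integer $\underline n\ge12$, a small number $\delta>0$ and a large number $P$. They are chosen in this order, independently of $m$. Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\bar\sigma$ and $\lambda$. Constants $C_\delta$ may also depend on $\delta$. None of these constants depends on $P$ or $m$.

Given $x_k,g_k,H_k$, we prescribe a vector $v_k$ and a number $\tau_k$, and set

$$u_k=\frac{H_kg_k}{v_k^TH_kg_k},\quad \alpha_k=-g_k^Tu_k,\quad \beta_k=\alpha_k+\tau_k,\quad s_k=\beta_ku_k,\quad y_k=\beta_kv_k. \tag{4.1}$$

If $|\tau_k|<\alpha_k$, then $s_k$ is a positive multiple of $-H_kg_k$ and $b_k=\beta_k^2$, so the notation agrees with Section 2. The number $\tau_k=g_{k+1}^Tu_k$ measures the inexactness of the step. For $k\ge1$ we take

$$\sigma_k=\mathrm{sgn}(q_k)\min(\bar\sigma,\lambda/|q_k|). \tag{4.2}$$

This agrees with (1.4) if $q_k\ne0$ and $q_k\tau_{k-1}\le0$, because the sign rule then gives $\nu=\mathrm{sgn}(q_k)$, whichever branch applies.

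Consecutive vectors $v_k$ will be linearly independent, so we can write $v_k=\mu_kv_{k-1}+\eta_kv_{k-2}$. Then

$$\mu_k=\frac{\det(v_{k-2},v_k)}{\det(v_{k-2},v_{k-1})},\qquad \eta_k=-\frac{\det(v_{k-1},v_k)}{\det(v_{k-2},v_{k-1})},\qquad q_k=\mu_k+\eta_kp_{k-1}. \tag{4.3}$$

The following lemma describes the direction $w_k$ in which $H_k$ will be large.

**Lemma 4.1.** *Let $v_{k-1}^Tw_k=0$, $v_k^Tw_k=1$ and $\pi_k=\eta_{k+1}(\sigma_k-p_k)/\omega_k\ne0$. Then $w_{k+1}=\bar V_kw_k/\pi_k$ satisfies $v_k^Tw_{k+1}=0$ and $v_{k+1}^Tw_{k+1}=1$. With $\chi_j=-g_j^Tw_j$, the number $\chi_{k+1}$ does not depend on $\tau_k$ and*

$$\eta_{k+1}(\sigma_k-p_k)\chi_{k+1}=\omega_k\chi_k-\alpha_k-\sigma_k\tau_{k-1}. \tag{4.4}$$

**Proof.** We have $\bar V_kw_k=w_k-\bar u_k/\omega_k$. The products of this vector with $v_k$ and $v_{k-1}$ are $0$ and $(\sigma_k-p_k)/\omega_k$, so its product with $v_{k+1}$ is $\pi_k$. Its product with $g_{k+1}=g_k+\beta_kv_k$ is $-\chi_k+(\alpha_k+\sigma_k\tau_{k-1})/\omega_k$. □

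The iterations will be arranged in blocks. Each block consists of rapidly shrinking short steps, which keep $H_k$ large, followed by one long step to the next point of a fixed path.

To define the path, let $N_l=l\lceil\log(l+1)\rceil^2$, $l\ge1$. Row $l$ consists of the points $\delta^2(j/N_l,\sum_{i<l}1/N_i)$, $0\le j\le N_l$. We traverse the rows in order, alternately to the right and to the left, and call the points $a_0=0,a_1,\dots$. For $a_J$ in row $l$ we have $d_J:=|a_{J+1}-a_J|=\delta^2/N_l$ and $J=l^{2+o(1)}$. Since $\sum1/N_l<\infty$,

$$|a_J|\le C\delta^2,\qquad d_{J+1}\le d_J\le\min(\delta^2,Cd_{J+1}),\qquad d_J=\delta^2J^{-1/2+o(1)}. \tag{4.5}$$

Row $l$ contributes at most $2\delta^4/N_l$ to $\sum d_J^2$, and the next row lies $\delta^2/N_l$ higher. Therefore

$$d_I\le|a_I-a_J|,\qquad \sum_{L=I}^Jd_L^2\le C|a_I-a_J|,\qquad I<J. \tag{4.6}$$

Next choose $\vartheta\in(0,\pi/2)$ with $\sin\vartheta/\sqrt{\cos\vartheta}=\lambda/\bar\sigma$. By the *cycle* we mean the periodic repetition of

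$$(1,0),\qquad \sqrt{\cos\vartheta}\,(0,1),\qquad (\cos\vartheta,\sin\vartheta),\qquad \sqrt{\cos\vartheta}\,(-\sin\vartheta,\cos\vartheta).$$

By (4.3), any three consecutive vectors of the cycle give $|\mu_k|=\lambda/\bar\sigma$.

By a *link* we mean a horizontal unit vector $v_k$ whose line makes an angle of at least $\pi/8$ with the line of each of $v_{k\pm1},v_{k\pm2}$ that has already been chosen. A link always exists, since there are at most four lines to avoid.

Set $n_J=\underline n+\lfloor\sqrt{\log(J+1)}\rfloor$, $k_0=2$ and $k_{J+1}=k_J+n_J$. Block $J$ consists of the indices $k_J\le k\le\ell$, where $\ell=k_{J+1}-1$. Step $\ell$ is its long step.

**Algorithm 4.1** (Construction of the data)

*Data:* The memory $m$ and the numbers $\underline n$, $\delta$, $P$. Steps are formed by (4.1) and (4.2), matrices by (1.3), and vectors $w_k$ by Lemma 4.1.

*Step 0: Start.* Set $g_0=(-P,-P^3,1)$, $v_0=(0,P^{-2})$, $v_1=(1,0)$, $\tau_0=0$, $w_1=u_1$ and $J=0$. The origin is placed at $x_2$.

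*Step 1: Opening of the block.* Let $v_{k_J+2},\dots,v_{\ell-5}$ follow the cycle. Choose links $v_{k_J}$ and $v_{k_J+1}$, with the sign of the first such that $\eta_{k_J}<0$. Set $\xi_k=\delta^{2(k-k_J)}\chi_{k_J}$ for $k_J\le k\le\ell$. Complete step $k_J-1$, using the case $k=k_J$ of

$$\tau_{k-1}=-q_k\chi_k-\eta_{k+1}\xi_{k+1}. \tag{4.7}$$

*Step 2: Aiming.* Set $\hat s=a_{J+1}-x'_{k_J}$, $\hat y=a_{J+1}-g'_{k_J}$ and $\hat\beta=\sqrt{\hat s^T\hat y}$. Let $v_\ell=\hat y/\hat\beta$, choose $v_{\ell-1}\perp\hat s$ of length $\delta$, and let $v_{\ell-2}=v_\ell-v_{\ell-1}$. Choose links $v_{\ell-4}$ and $v_{\ell-3}$.

*Step 3: Short steps.* Use (4.7) for $k_J<k<\ell$, with $\xi_\ell$ replaced by $\theta\xi_\ell$, and set $\tau_{\ell-1}=0$. Choose $\theta\in[-1,1]$ so that $\alpha_\ell=\hat\beta$. Increase $J$ by one and return to Step 1.

**Lemma 4.2.** *There is $\underline n$, depending only on $\bar\sigma$ and $\lambda$, such that the following holds for every sufficiently small $\delta$ and every $P$ sufficiently large in terms of $\delta$. For each $r\in(1,\rho)$ and all sufficiently large $m$, Algorithm 4.1 can be carried out for all blocks $J\le r^{2m}$. We have*

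$$\chi_2\asymp1/P,\qquad \chi_{k_J}\asymp\delta d_J\quad(J\ge1), \tag{4.8}$$

*and, with $\zeta_J=\delta^2\xi_\ell$, each index $k$ of block $J$ satisfies*

$$q_k=\mu_k(1+O(\delta))\ne0,\qquad q_k\tau_{k-1}\le0,\qquad |\tau_{k-1}|\le C\delta\alpha_{k-1}, \tag{4.9}$$

$$|x_k'-a_J|+|g_k'-a_J|\le C\delta d_J, \tag{4.10}$$

$$\alpha_k=\xi_k(1+O(\delta)),\quad |p_k|\le\zeta_J\quad(k<\ell),\qquad \alpha_\ell=\hat\beta,\quad |p_\ell|\le C\delta^2. \tag{4.11}$$

**Proof.** (i) Direct calculation gives

$$u_0=(1,P^2,-1/P),\qquad \beta_0=P^5+P+1/P,\qquad g_1=(-P,P^{-1}+P^{-3},1).$$

Since $g_1^Tu_0=0$, the vector $H_1g_1$ is a positive multiple of

$$g_1-(v_0^Tg_1)u_0=(1+P^{-4}+P^{-6})(-P,0,1).$$

Hence $u_1=w_1=(1,0,-1/P)$, $\alpha_1=\chi_1=P+1/P$, $p_1=0$ and $q_1=1$. Further, $\bar V_1w_1=\sigma_1(u_0-u_1)/(1-\sigma_1)$, so $w_2$ is parallel to $(0,1,0)$. As $-\eta_2\asymp P^2$, relation (4.4) gives $\chi_2=-\alpha_1/\eta_2\asymp1/P$. We require $P\ge1/(\delta d_0)$, so that (4.8) gives $\chi_{k_J}\le C\delta d_J\le1$ for $J=0$ as well.

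We proceed by induction on $k$. At index $k$ of block $J$ we assume all assertions for smaller indices, relation (4.8) for this block, and

$$\chi_k=\xi_k(1+O(\delta))\ \text{ if }k<\ell,\qquad \chi_k=\xi_\ell(\theta+O(\delta))\ \text{ if }k=\ell. \tag{4.12}$$

Until $\theta$ is selected in (vii), the estimates hold uniformly for $\theta\in[-1,1]$.

(ii) We first prove (4.9) and (4.10). Once (4.10) is known at $k_J$, the vectors $\hat s$ and $\hat y$ lie within $d_J/10$ of $a_{J+1}-a_J$. This weaker fact and the choice of links give the following properties of the block. Those concerning the vectors of Step 1 do not need (4.10) at $k_J$.

- We have $\hat\beta\asymp d_J$ and $|v_j|\asymp1$, except that $|v_{\ell-1}|=\delta$.
- The angles between the lines of $v_{j-1}$ and $v_j$ are bounded away from zero.
- We have $|\mu_j|\asymp|\eta_j|\asymp1$, except that $|\mu_{\ell-1}|\asymp|\eta_{\ell-1}|\asymp\delta$, $-\eta_2\asymp P^2$, and $-\eta_{k_J}\asymp1/\delta$ for $J\ge1$. Also $\mu_\ell=\eta_\ell=1$.

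The estimate of $q_k$ follows from (4.3) and the bound on $p_{k-1}$. Consequently $|\sigma_k|\asymp1$ and $1-\lambda\le\omega_k\le1$. For $k<\ell$ we have $|q_k\chi_k|\ge\delta\xi_k/C$ and $|\eta_{k+1}\xi_{k+1}|\le C\delta^2\xi_k$. Thus (4.7) gives $q_k\tau_{k-1}<0$ and $|\tau_{k-1}|\le C\xi_k\le C\delta\alpha_{k-1}$. For $k=\ell$ we have $\tau_{k-1}=0$. This proves (4.9).

The horizontal parts of $u_j$ and $w_j$ are determined by their products with $v_{j-1}$ and $v_j$. For short steps this gives $|u_j'|\le C$, except that $|u'_{\ell-1}|\le C/\delta$. Summing over the completed short steps of the block, we get

$$\sum(|s_j'|+|y_j|)\le C\chi_{k_J}\le C\delta d_J. \tag{4.13}$$

For a completed long step we have $w_\ell'=\hat s/\hat\beta$, $|u_\ell'-w_\ell'|\le C|p_\ell|/\delta\le C\delta$ and $\beta_\ell=\hat\beta(1+O(\delta))$. Hence $s_\ell'=\hat s+O(\delta d_J)$ and $y_\ell=\hat y+O(\delta d_J)$. By (4.13), both $x'_{\ell+1}$ and $g'_{\ell+1}$ equal $a_{J+1}+O(\delta d_{J+1})$. The error at the start of block $J$ cancels by the definition of $\hat s$ and $\hat y$, so the constant does not grow with $J$. Together with $x_2'=0$ and $g_2'=O(1/P)$, this proves (4.10).

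The third components of $u_j$ and $w_j$ are $-\alpha_j-g_j'^Tu_j'$ and $-\chi_j-g_j'^Tw_j'$. Therefore

$$|u_j|\le C/\delta\quad(1\le j<k),\qquad |w_j|\le C/\delta\quad(1\le j\le k). \tag{4.14}$$

(iii) Next we show that $H_k$ is moderate on $w_k^\perp$. Let $i=\max(0,k-m)$, $L=k-i$ and $\gamma=\gamma_k\in[1/C,\delta^{-2}]$. For $i\le j\le k$, let $\|\cdot\|_j$ be the norm defined by the matrix $U_{j-1}\circ\dots\circ U_i(\gamma I)$. By (2.1),

$$\|z\|_{j+1}^2=\|\bar V_j^Tz\|_j^2+(1-\sigma_j^2)(\bar u_j^Tz)^2/\omega_j^2. \tag{4.15}$$

In particular, $\|v_j\|_{j+1}^2=\sigma_j^2\|v_{j-1}\|_j^2+1-\sigma_j^2$, where the first term is absent for $j=0$. Moreover, each $\bar V_j^T$ preserves the third component. These two facts give

$$\|v_{j-1}\|_j\le C\sqrt\gamma,\qquad \|g_k\|_k\ge\sqrt\gamma. \tag{4.16}$$

For $j\ge2$ set $h_j=g_j+\chi_jv_j$. This vector is bounded, is orthogonal to $w_j$ and has third component one. The vector $\bar V_j^Th_{j+1}$ also has the last two properties. It thus differs from $h_j$ by a multiple of $v_{j-1}$, and the coefficient is bounded by $C_\delta$ in view of (4.14). Hence

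$$\|h_{j+1}\|_{j+1}\le\|h_j\|_j+C_\delta,\qquad \max(i,2)\le j<k.$$

If $i\ge2$, the starting value is $\|h_i\|_i=\sqrt\gamma|h_i|\le C_\delta$.

If $i\le1$, we use the fact that the second component of $h_2$ vanishes. Thus $a:=u_0^Th_2=u_1^Th_2$ is bounded and $\bar u_1^Th_2/\omega_1=a$. The vector $z=\bar V_1^Th_2=h_2-a\bar v_1$ is bounded and satisfies $u_0^Tz=\sigma_1a$. Relation (4.15) then gives $\|h_2\|_2\le C_\delta$, independently of $P$. In both cases

$$M:=\max(\|h_k\|_k,\|v_{k-1}\|_k)\le C_\delta L. \tag{4.17}$$

(iv) Now we bound $\Omega:=\|v_k\|_k$ from below. Let $i'=\max(i,1)$ and $\Phi=\bar V_{k-1}\cdots\bar V_i$. Lemma 4.1 and $\bar V_0w_1=w_1$ give $\Phi w_{i'}=w_k\prod_{j=i'}^{k-1}\pi_j$. Since $H_k\succeq\gamma\Phi\Phi^T$, relation (4.3) yields

$$\Omega\ge\frac{\sqrt\gamma}{|w_{i'}|}\,\frac{|\det(v_{k-1},v_k)|}{|\det(v_{i'-1},v_{i'})|}\prod_{j=i'}^{k-1}\frac{|\sigma_j-p_j|}{\omega_j}.$$

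The quotient of determinants is at least $\delta/C$. If $k\le m+1$, then $i'=1$ and it is at least $\delta P^2/C$.

Every factor of the product is at least $1/C$. For all but nine indices $j$ of a block $I$, the vectors $v_{j-2},v_{j-1},v_j$ belong to the cycle. For these indices $|q_j|=\lambda/\bar\sigma+O(\zeta_I)$, so by (4.2) the factor is at least $\rho(1-C\zeta_I)$. Since $\zeta_I\le\delta^{2n_I}$, each block loses at most a constant factor $C_1\ge1$, independent of $\underline n$ and $\delta$, against the corresponding power of $\rho$.

If $n^*$ blocks meet the interval $[i,k)$, we therefore have

$$\Omega\ge\rho^LC_1^{-n^*}/C_\delta, \tag{4.18}$$

with an additional factor $P^2$ on the right when $k\le m+1$. We fix $\underline n$ so that $C_1\le\rho^{\underline n/2}$. As $n^*\le2+L/\underline n$, this gives $\rho^LC_1^{-n^*}\ge\rho^{L/2}/C$.

(v) We claim that $3M/\Omega\le\zeta_J$. By (4.5), (4.8) and $n_J=o(\log J)$, we have $\zeta_J=J^{-1/2+o(1)}$ as $J\to\infty$, uniformly in $m$. Also $\zeta_J\ge1/(C_\delta P(J+1))$ for all $J\ge0$. There are three cases.

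- If $k\le m+1$, then $M/(\Omega\zeta_J)\le C_\delta k^2\rho^{-k/2}/P$, because $J+1\le k$. The claim holds for a sufficiently large $P$, independent of $k$, $m$ and $r$.
- If $k>m+1$ and $J\le2m$, then $M/(\Omega\zeta_J)\le C_\delta Pm^2\rho^{-m/2}$. The claim holds for large $m$.
- If $2m<J\le r^{2m}$, all blocks meeting $[i,k)$ have length at least $n_m$, so $n^*=o(m)$. Then $M/\Omega\le\rho^{-m+o(m)}$, while $\zeta_J\ge r^{-m-o(m)}$. The claim holds for large $m$, since $r<\rho$.

Suppose that $|\chi_k|\ge\zeta_J$. From $g_k=h_k-\chi_kv_k$ we get $|v_k^TH_kg_k|\ge\frac23|\chi_k|\Omega^2$ and $\|g_k\|_k\le\frac43|\chi_k|\Omega$. Thus $u_k$ is defined, and

$$\alpha_k-\chi_k=-\frac{h_k^TH_kg_k}{v_k^TH_kg_k},\qquad p_k=\frac{v_{k-1}^TH_kg_k}{v_k^TH_kg_k}.$$

The Schwarz inequality now gives

$$|\chi_k|\ge\zeta_J\quad\Longrightarrow\quad \max(|\alpha_k-\chi_k|,|p_k|)\le2M/\Omega\le\zeta_J. \tag{4.19}$$

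(vi) Let $k<\ell$. Relations (4.12) and (4.19) prove (4.11). Substituting (4.7) in (4.4), we obtain

$$\chi_{k+1}=\frac{\sigma_k\xi_{k+1}+(\chi_k-\alpha_k)/\eta_{k+1}}{\sigma_k-p_k}=\xi_{k+1}+O(\zeta_J/\delta),$$

with $\theta\xi_\ell$ in place of $\xi_{k+1}$ when $k+1=\ell$. Since $\zeta_J/\delta\le\delta\xi_{k+1}$, this is (4.12) for $k+1$.

(vii) Finally let $k=\ell$. The parameter $\theta$ first enters through $\tau_{\ell-2}$. It does not affect $\sigma_{\ell-1}$, and by (vi) the vector $u_{\ell-1}$ is defined for all $\theta\in[-1,1]$. Hence

$$\Gamma(\theta)=-v_\ell^TH_\ell g_\ell/(g_\ell^TH_\ell g_\ell)$$

is continuous on $[-1,1]$. Wherever it is nonzero, it equals $1/\alpha_\ell$.

By (4.12) and (4.19), $\Gamma(1)\ge1/(2\xi_\ell)$ and $\Gamma(-1)<0$. Since $2\xi_\ell<\hat\beta$, there is $\theta$ with $\Gamma(\theta)=1/\hat\beta$, as Step 3 requires. For this $\theta$, (4.16) gives

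$$|p_\ell|=\hat\beta\,\frac{|v_{\ell-1}^TH_\ell g_\ell|}{g_\ell^TH_\ell g_\ell}\le C\hat\beta\le C\delta^2.$$

We have $q_\ell=1+O(\delta)$, so $\sigma_\ell>0$. Also $|\chi_\ell|\le2\xi_\ell\le C\delta\hat\beta$. Relation (4.4) therefore yields

$$\chi_{\ell+1}=\frac{\hat\beta-\omega_\ell\chi_\ell}{-\eta_{\ell+1}(\sigma_\ell-p_\ell)}\asymp\delta d_{J+1}.$$

This is (4.8) for the next block. Relation (4.12) holds at its first index by definition, which completes the induction. □

## 5 Lower bound

It remains to fit the data by a function whose condition number does not depend on $m$. We use the following interpolation theorem of [9], see also [2]. If finitely many triples $(x_i,g_i,f_i)$ satisfy

$$E_{ij}:=f_i-f_j-g_j^T(x_i-x_j)\ge|g_i-g_j|^2/(2\Lambda)$$

for all $i,j$, then some convex function with a $\Lambda$-Lipschitz gradient has values $f_i$ and gradients $g_i$ at the points $x_i$.

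**Lemma 5.1.** *Let $0<c\le1$ and let finitely many triples with distinct points $x_i$ satisfy*

$$E_{ij}\ge c\,(|x_i-x_j|^2+|g_i-g_j|^2) \tag{5.1}$$

*for all $i,j$. Then they are interpolated by a $C^\infty$ function satisfying Assumption 1.1 with $\kappa=8/c^2$.*

**Proof.** Subtract the values and gradients of $c|x|^2/2$ from the data. The new numbers $E_{ij}$ are at least $(c/4)|g_i-g_j-c(x_i-x_j)|^2$, so the cited theorem applies with $\Lambda=2/c$.

Add $c|x|^2/2$ to the interpolant and mollify. The result is smooth and has Hessian eigenvalues in $[c,c+2/c]$. Its errors in the prescribed values and gradients tend to zero with the radius of mollification. Remove these errors by adding affine functions multiplied by fixed smooth cutoffs, which have disjoint compact supports and equal one near the points $x_i$. For a small radius, the eigenvalues stay in $[c/2,4/c]$. □

**Theorem 5.1.** *Let $\bar\sigma+\lambda>1$, $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. There is $\kappa_0$, depending only on these four numbers, with the following property. For every $r\in(1,\rho)$ and all sufficiently large $m$, there are a function $f\in C^\infty(\mathcal R^3)$ satisfying Assumption 1.1 with $\kappa=\kappa_0$, a starting point, and stepsizes satisfying the strong Wolfe conditions, for which method (1.2)–(1.4) gives*

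$$f_k-f_*>\tfrac12(f_0-f_*),\qquad 0\le k\le r^{2m}. \tag{5.2}$$

**Proof.** Take the points and gradients of Lemma 4.2 up to the last index of block $\lfloor r^{2m}\rfloor$. Write $f_k$ as the sum of a number $\varphi_k$ and the third component of $x_k$. Then

$$E_{ij}=\varphi_i-\varphi_j-g_j'^T(x_i'-x_j'),\qquad E_{ij}=E_{il}+E_{lj}+(g_l-g_j)^T(x_i-x_l). \tag{5.3}$$

We define the function values by $\varphi_{k_J}=|x'_{k_J}|^2/2$ for every block, and by $E_{k+1,k}=b_k/2$ for $k=0,1$ and for all short steps. For these steps, $E_{k,k+1}=b_k/2$ as well.

A short step changes $\varphi_k-|x_k'|^2/2$ by $\frac12(g_k'-x_k'+g'_{k+1}-x'_{k+1})^Ts_k'$. By (4.10) and (4.13), we thus have in block $J$

$$\varphi_k=|x_k'|^2/2+O(\delta^2d_J^2). \tag{5.4}$$

In (i)–(iv) we verify (5.1) with $c$ independent of $m$ and $r$.

(i) Let $i,j$ lie in different blocks $I,J$, and set $\Delta=|a_I-a_J|\ge\max(d_I,d_J)$. Relations (4.10), (5.3) and (5.4) give

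$$E_{ij}=\Delta^2(1/2+O(\delta)),\qquad |x_i'-x_j'|+|g_i-g_j|+|\varphi_i-\varphi_j|\le C\Delta. \tag{5.5}$$

A long step has $b_\ell=d_J^2(1+O(\delta))$, so $E_{k+1,k}=b_k(1/2+O(\delta))$ holds for every step. Since $g_k^Ts_k=-\alpha_k\beta_k$ and $\beta_k=\alpha_k(1+O(\delta))$, we obtain

$$f_{k+1}-f_k=(1/2+O(\delta))\,g_k^Ts_k. \tag{5.6}$$

The total decrease in block $L$ is therefore at most $Cd_L^2$, and (4.6) gives $|f_i-f_j|\le C\Delta$. Hence the third components of $x_i$ and $x_j$ also differ by at most $C\Delta$, and (5.1) follows.

(ii) Let $i<j$ lie in the same block. By (5.3), each of $E_{ij}$ and $E_{ji}$ is the sum of $\frac12\sum_{l=i}^{j-1}b_l$ and of distinct terms $y_l^Ts_{l'}$ with $l\ne l'$ in $[i,j)$. Since $|y_l^Ts_{l'}|\le C\xi_l\xi_{l'}/\delta$ and $\xi_{l+1}=\delta^2\xi_l$, the latter terms total $O(\delta\xi_i^2)$. Thus $E_{ij},E_{ji}\ge\xi_i^2/4$, while $|x_i-x_j|+|g_i-g_j|\le C\xi_i/\delta$.

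(iii) For $j\ge2$, the quantities $x_j'$, $g_j'$ and $\varphi_j$ are $O(1)$. We have $b_1=P^2+O(1)$ and $|s_1'|+|y_1|\le CP$. Relation (5.3) with $l=2$ then shows that $E_{1j}$ and $E_{j1}$ equal $P^2/2+O(P)$.

Similarly, $b_0\ge P^{10}$, $|s_0'|\le CP^7$ and $|y_0|\le CP^3$. Relation (5.3) with $l=1$ gives $E_{0j},E_{j0}\ge P^{10}/2-CP^8$ for $j\ge1$.

For large $P$, all these numbers exceed one. By (i) and (ii), all data are bounded independently of $m$ and $r$. This proves (5.1) for pairs involving index $0$ or $1$.

(iv) Add the triple $x_*=(0,0,-Z)$, $g_*=0$, $f_*=-Z/2$. Then

$$E_{k*}=Z/2+f_k,\qquad E_{*k}=Z/2-f_k+g_k^Tx_k.$$

Since the data are bounded, we can fix $Z$ independently of $m$ and $r$ so that both numbers exceed one and (5.2) holds. Condition (5.1) remains valid after a further reduction of $c$.

(v) All numbers $E_{ij}$ with $i\ne j$ are positive, so the points are distinct. Lemma 5.1 now gives $f$ and $\kappa_0$. The minimizer of $f$ is $x_*$, because $g_*=0$.

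By (4.9), all stepsizes are positive and (4.2) agrees with (1.4). The constructed points are therefore iterations of the method applied to $f$. Finally, (4.9) gives $|g_{k+1}^Ts_k|\le C\delta|g_k^Ts_k|$. Together with (5.6), this proves the strong Wolfe conditions when $\delta$ is small enough in terms of $\varepsilon_2$ and $1/2-\varepsilon_1$. □

The example extends to every $N\ge3$ by adding a quadratic function of the remaining variables and starting them at its minimizer.

**Corollary 5.1.** *If $\bar\sigma+\lambda\le1$, then $K(m,\kappa)$ is bounded by a polynomial in $m$ and $\kappa$. If $\bar\sigma+\lambda>1$, then for every fixed $\kappa\ge\kappa_0$*

$$K(m,\kappa)=\left(\frac{\bar\sigma}{1-\lambda}\right)^{2m+o(m)},\qquad m\to\infty.$$

**Proof.** Combine Theorem 3.1 with Theorem 5.1 and let $r$ tend to $\rho$, noting that $\kappa_0$ does not depend on $r$. □

## 6 Choice of parameters

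Under Assumption 1.1 and line search conditions (1.1), our results show that

- the choice $\lambda\le1-\bar\sigma$ excludes an exponential cost of memory, with no additional arithmetic or storage,
- no larger $\lambda$ does so for all condition numbers,
- for the value $\lambda=1/2$ used in the experiments of [10], the polynomial range is exactly $\bar\sigma\le1/2$.

The last range coincides with the one that Vlček and Lukšan report as working well in [10, Section 3]. We do not claim that our example explains this observation, since it needs large $m$ and $\kappa$.

The degrees of the polynomial in (3.1) have not been optimized. Theorem 5.1 selects the stepsizes among those allowed by the strong Wolfe conditions. Whether the same lower bound holds for exact line searches, or for a particular line search procedure, remains open.
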